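# ON THE LIMITS OF SAMPLING DESIGN FOR THE COMPLETE CONSISTENCY OF DENSITY ESTIMATION UNDER ρ⁻-MIXING RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ρ⁻-mixing fields with a Lipschitz density, observed on rectangles of $n$ sites, Deng, Ding, Wang and Ge (2026) obtained the complete convergence rates $n^{-\gamma}$, $\gamma<1/4$, for the frequency polygon. We show that no deterministic sequence of sites and no estimator can raise the exponent. Given the sites, the estimators and $\varepsilon_n=o(n^{-1/4})$, complete convergence at rate $\varepsilon_n$ fails for some stationary negatively associated field with a Lipschitz density. Yet along a Sidon sequence of sites, the frequency polygon of every such field has the almost sure uniform rate $(\log n/n)^{1/3}$ of independent data. For these fields, the minimax probability of a pointwise error above $\varepsilon$ under the best $n$-point design has order $n^{-2}\varepsilon^{-4}$ when $C(\log n/n)^{1/3}\le\varepsilon\le cn^{-1/4}$. Suitably randomized sites give the complete rate $(\log n/n)^{1/3}$ for every ρ⁻-mixing field with a Lipschitz density.

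**2020 Mathematics Subject Classification:** Primary 62G07; Secondary 60G60, 62C20.

**Key words and phrases:** ρ⁻-mixing, negative association, frequency polygon, complete consistency, sampling design, Sidon set.

## 1. INTRODUCTION

Let $\{X_i,\ i\in\mathbb Z^d\}$ be a real random field, $d\ge1$. For disjoint finite sets $A,B\subset\mathbb Z^d$, put
$$\rho^-(A,B)=0\vee\sup\operatorname{Corr}\{\phi_1(X_i,\ i\in A),\ \phi_2(X_i,\ i\in B)\},$$
where $\phi_1,\phi_2$ range over coordinatewise increasing functions with finite positive variances.

**Definition 1.1.** The field is *ρ⁻-mixing* if $\rho^-(\tau)=\sup\{\rho^-(A,B):\operatorname{dist}(A,B)\ge\tau\}$ tends to zero as $\tau\to\infty$. It is *negatively associated* (NA) if $\rho^-(1)=0$.

These notions are due to Zhang and Wang [18] and to Joag-Dev and Proschan [8], respectively. A counterexample that is NA is a counterexample under every assumption on the decay of $\rho^-(\tau)$.

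Suppose that the $X_i$ have a common density $f$. A *design* is a set $S$ of $n$ sites at which the field is observed. Given $h>0$, the histogram has height $(nh)^{-1}\#\{i\in S:X_i\in I_k\}$ on $I_k=[(k-1)h,kh)$. The *frequency polygon* $f_{S,h}$ interpolates these heights linearly between the midpoints of the bins. A *sampling sequence* is a sequence of distinct sites $s_1,s_2,\dots$, and we write $S_n=\{s_1,\dots,s_n\}$. For $|S|\ge2$, let
$$g(S)=\max_{k\ne0}|S\cap(S+k)|.$$
The design is a *Sidon set* if $g(S)=1$.

Scott [14] analyzed the frequency polygon for independent data, and Carbon [4] treated strongly mixing fields. Strong consistency was proved by Xing and Yang [17] for NA sequences and by Wang et al. [15] for ρ⁻-mixing sequences. Complete consistency was proved by Wu and Wang [16] for widely orthant dependent samples and by Deng, Ding, Wang and Ge [5] for ρ⁻-mixing fields. For a Lipschitz density, the best choice of bin width in [5] gives every rate $n^{-\gamma}$ with $\gamma<1/4$. The optimal uniform rate for independent data is $(\log n/n)^{1/3}$ (Khas'minskii [9]).

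These results for dependent data concern consecutive observations or rectangles, whereas the data set analyzed in [5] has irregularly placed sites. In continuous time, the sampling scheme is known to affect density estimation (Masry [11]; Blanke and Pumo [3]). It is therefore natural to ask whether well-placed sites remove the loss in the exponent.

We show that the answer depends on the mode of convergence. For stationary NA fields, Sidon sequences remove the loss almost surely, but no deterministic sampling sequence removes it completely. We know of no earlier lower bound under negative dependence that holds for all designs. The main step is the construction of a stationary NA field in which rare, overlapping translates of a prescribed finite set look like samples from a different density.

Section 2 states the results, Section 3 gives examples of designs, and Section 4 contains the proofs.

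The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. As in [5], $\xi_n=O(a_n)$ *completely* means that $\sum_nP(|\xi_n|>Ma_n)<\infty$ for some $M$. Throughout, $h_n=(\log n/n)^{1/3}$.

## 2. MAIN RESULTS

We use the following assumptions.

**(A1)** The $X_i$ have a common density $f$, and $|f(x)-f(y)|\le|x-y|$ for all $x,y\in\mathbb R$.

**(A2)** The field is strictly stationary and NA.

**(A3)** The sampling sequence satisfies $\sup_ng(S_n)<\infty$.

Let $\mathscr N$ be the class of fields satisfying (A1) and (A2). Define
$$R(S,\varepsilon)=\inf_{\hat f}\sup_{X\in\mathscr N}P\big(|\hat f(0)-f(0)|>\varepsilon\big),$$
where the infimum is over all estimators based on $(X_i)_{i\in S}$.

**Remark 2.1.** The Lipschitz constant 1 is a choice of scale, and it implies $f\le1$. The fields constructed for our lower bounds have all moments finite. They therefore satisfy every assumption on the field made in [5].

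**Theorem 2.1.** *There are constants $c,C$ such that the following holds for every design $S$ of $n\ge2$ sites.*

(a) *If $Cn^{-1/3}\le\varepsilon\le cn^{-1/4}$, then*
$$R(S,\varepsilon)\ge\frac{c}{n^2\varepsilon^4}.$$

(b) *If $Ch_n\le\varepsilon\le1$, then for every field in $\mathscr N$ and every $x$,*
$$P\big(|f_{S,\varepsilon/3}(x)-f(x)|>\varepsilon\big)\le\frac{Cg(S)}{n^2\varepsilon^4}.$$

At $\varepsilon=cn^{-1/4}$ the lower bound has order $1/n$, which is not summable. The next theorem obtains divergence for one fixed field.

**Theorem 2.2.** *Fix a sampling sequence, estimators $\hat f_n$ based on $(X_i)_{i\in S_n}$, and positive numbers $\varepsilon_n=o(n^{-1/4})$. There is a field in $\mathscr N$ such that*
$$\sum_nP\big(|\hat f_n(0)-f(0)|>\varepsilon_n\big)=\infty.\tag{2.1}$$

**Theorem 2.3.** *Under* (A1)–(A3),
$$\sup_{x\in\mathbb R}|f_{S_n,h_n}(x)-f(x)|=O(h_n)\quad\text{almost surely}.$$

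**Theorem 2.4.** *Let the field be ρ⁻-mixing and satisfy* (A1).

(a) *For every sampling sequence and $0<\gamma<1/4$,*
$$\sup_{x\in\mathbb R}|f_{S_n,n^{-\gamma}}(x)-f(x)|=O(n^{-\gamma})\quad\text{completely}.$$

(b) *Let $B_1,B_2,\dots$ be disjoint finite sets of sites with $|B_m|\ge m^2$. Choose the sites $s_m\in B_m$ uniformly, independently of each other and of the field. For almost every realization of the sites,*
$$\sup_{x\in\mathbb R}|f_{S_n,h_n}(x)-f(x)|=O(h_n)\quad\text{completely}.$$

Two consequences are immediate.

**Corollary 2.1.** *If $Ch_n\le\varepsilon\le cn^{-1/4}$, then*
$$\frac{c}{n^2\varepsilon^4}\le\inf_{|S|=n}R(S,\varepsilon)\le\frac{C}{n^2\varepsilon^4}.$$
*This order is attained by the frequency polygon with bin width $\varepsilon/3$ on any Sidon set.*

**Corollary 2.2.** *Under* (A3), *there is a field in $\mathscr N$ for which the uniform error of $f_{S_n,h_n}$ is $O((\log n/n)^{1/3})$ almost surely, but is not $O(n^{-1/4}/\log n)$ completely.*

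**Remark 2.2.** Theorem 2.4(a) uses the argument of [5], which does not depend on the shape of the design. Together with Theorem 2.2, it shows that $1/4$ is the exact exponent of complete convergence for every deterministic sampling sequence. Corollary 2.2 shows that the passage from strong to complete consistency, emphasized in [5, Remark 2.4], can cost a power of $n$. Theorem 2.4(b) is compatible with Theorem 2.2 because its exceptional set of sampling sequences depends on the field.

**Remark 2.3.** For independent data, Bernstein's inequality bounds the probability in Theorem 2.1(b) by $C\exp(-cn\varepsilon^3)$. See Ma, Verchand and Samworth [10] for high-probability lower bounds in that setting. By Theorem 2.1(a), the error tail over $\mathscr N$ is polynomial in the stated range, whatever the design and the estimator.

**Remark 2.4.** Theorem 2.2 concerns nested designs. For designs that are not nested, Theorem 2.1(a) gives the weaker conclusion $\sum_nR(S_n,cn^{-1/4})=\infty$. We do not know whether Theorem 2.3 extends, with some deterministic sequence of sites, to all stationary ρ⁻-mixing fields.

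## 3. EXAMPLES

**Example 3.1.** In the plane, the parabola $s_m=(m,m^2)$ satisfies (A3), since a nonzero difference $s_m-s_l$ determines $m-l$ and $m+l$. Theorem 2.3 applies to it with the bin width used in the simulations of [5]. No rate of covariance decay is needed.

**Example 3.2.** On the line, $s_m=2^m$ is a Sidon sequence. For a fixed sample size, the optimal order in Corollary 2.1 is attained inside an interval of length $O(n^2)$, by the construction of Erdős and Turán [6].

**Example 3.3.** Condition (A3) cannot simply be dropped. If infinitely many $S_n$ are cubes, the field in Theorem 2.2 can be chosen so that the terms of (2.1) do not tend to zero. This is proved at the end of Section 4.3.

## 4. PRELIMINARY LEMMAS AND PROOFS OF MAIN RESULTS

### 4.1. Preliminary lemmas

For an interval $I$, put $Z_S(I)=\sum_{i\in S}\{\mathbf 1(X_i\in I)-P(X_i\in I)\}$. Under (A1), for $|S|=n$ and $|x-kh|\le h/2$,
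$$|f_{S,h}(x)-f(x)|\le\tfrac32h+(nh)^{-1}\max\{|Z_S(I_k)|,|Z_S(I_{k+1})|\}.\tag{4.1}$$

**Lemma 4.1** (cf. Zhang and Wang [18, Property P2 and Theorem 2.1]). *Let the field be ρ⁻-mixing, let $I$ be a half-line and let $\ell\ge2$. Then $E|Z_S(I)|^\ell\le C|S|^{\ell/2}$, where $C$ depends only on $\ell$, $d$ and $\rho^-(\cdot)$.*

The next lemma uses Newman's method [13] of dominating nonmonotone functions by monotone ones. It also uses the known summability of covariances of stationary NA fields; see [1] for both.

**Lemma 4.2.** *Assume* (A2). *Let $I=[\alpha,\beta)$ have probability $\mu>0$, and put $T_m=Z_{S_m}(I)$ and $g=g(S_n)$. For $t>0$,*
$$P(|T_n|\ge t)\le2e^{-ct^2/(n\mu+t)}+Cg/t^2,\tag{4.2}$$
$$P\Big(\max_{m\le n}|T_m|\ge t\Big)\le2ne^{-ct^2/(n\mu+t)}+Cg\,t^{-2}\log(2+n\mu/t).\tag{4.3}$$

*Proof.* Put $\xi_r=\mathbf 1(X_{s_r}\in I)$ and $U_i=\mathbf 1(X_i\ge\alpha)+\mathbf 1(X_i\ge\beta)$. The covariances of distinct $U_i$ are nonpositive. Sums of the $U_i$ over growing cubes have nonnegative variance, so stationarity gives
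$$\sum_{k\ne0}|\operatorname{Cov}(U_0,U_k)|\le\operatorname{Var}U_0\le1.$$

Let $\Phi$ be a function on $\mathbb R^n$ whose second partial derivatives are bounded by $b$. Let $\xi_1^*,\dots,\xi_n^*$ be independent Bernoulli$(\mu)$ variables, independent of the field. Replace $\xi_r$ by $\xi_r^*$ in $E\Phi(\xi)$ successively for $r=n,\dots,1$. The $r$th replacement lowers the expectation by $\operatorname{Cov}(\xi_r,D_r)$, where $D_r=D_r(\xi_1,\dots,\xi_{r-1})$ is $b$-Lipschitz in each argument.

The variables $U_{s_r}\pm\xi_r$ and $b\sum_{l<r}U_{s_l}\pm D_r$ are increasing functions of disjoint parts of the field. Adding the two NA inequalities with matching signs gives
$$\operatorname{Cov}(\xi_r,D_r)\le b\sum_{l<r}|\operatorname{Cov}(U_{s_l},U_{s_r})|.$$
Each lag occurs at most $g$ times, so $E\Phi(\xi)\le E\Phi(\xi^*)+bg$.

Now let $\mathcal M\subset\{1,\dots,n\}$ have $M$ elements. Put $\lambda=4\log(2M)/t$ and
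$$G=\lambda^{-1}\log\sum_{m\in\mathcal M}2\cosh(\lambda T_m).$$
Then $0\le G-\max_{\mathcal M}|T_m|\le t/4$. As a function of $\xi$, $G$ has first partial derivatives bounded by 1 and second partial derivatives bounded by $\lambda$. Take $\Phi=\chi(G/t)$, where the fixed smooth function $\chi$ increases from 0 on $(-\infty,1/2]$ to 1 on $[1,\infty)$. Bernstein's inequality for $\xi^*$ gives
$$P\Big(\max_{\mathcal M}|T_m|\ge t\Big)\le2Me^{-ct^2/(n\mu+t)}+Cg\,t^{-2}\log(2M).$$

The choice $\mathcal M=\{n\}$ proves (4.2). For (4.3), let $\mathcal M$ consist of $n$ and the multiples of $\lceil t/(2\mu)\rceil$ up to $n$. Then $M\le1+2n\mu/t$. Since $T_m+m\mu$ increases with $m$, we have $\max_{m\le n}|T_m|\le\max_{\mathcal M}|T_m|+t/2$. ∎

We turn to the construction behind the lower bounds. Translates of the design will be planted at random, and the marginal law will be perturbed on each planted translate. The resulting positive dependence will be offset by negative correlations in a Gaussian background. To keep its covariance positive definite, overcrowded translates must be removed.

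Fix a design $S$ with $|S|=n\ge2$ and an integer $1\le N\le n$. Put
$$a=\frac{\sqrt N}{4n},\qquad q=\frac{25^{-5}}N,\qquad p=\frac{25^{-11}}N,\qquad v_k=a\mathbf 1_{S+k},\qquad v_V=\sum_{k\in V}v_k.$$
With $r(k)=|S\cap(S+k)|$, we have $\langle v_k,v_l\rangle=a^2r(l-k)$ and $\sum_kr(k)=n^2$.

List the nonzero elements of $S-S$ in order of nonincreasing $r$. Let $L_j$ consist of the first $jN$ of them, or of all of them if there are fewer. A *star with centre $k$* is a set $\{k\}\cup J$ with $\emptyset\ne J\subset k+L_{|J|}$. A set is *sparse* if it contains no star. Two stars are adjacent if they intersect. Let $\mathscr V$ consist of the singletons and of the unions of finite connected families of stars that cover no point more than four times.

**Lemma 4.3.** (a) *If $\eta$ is sparse, then $\sum_{k\in\eta}v_kv_k^{\mathsf T}$ has operator norm at most $1/8$.*

(b) $\displaystyle\sum_{V\in\mathscr V,\ V\ni0}q^{|V|}\le1/N$.

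*Proof.* (a) Let $k\in\eta$. The $j$th element of $\eta-k$ to appear in the list has rank above $jN$, since otherwise $\eta$ contains a star. Its $r$-value is thus at most the average of $r$ over the ranks $(j-1)N+1,\dots,jN$. Hence the Gram matrix of $(v_k)_{k\in\eta}$ has row sums at most $a^2(n+n^2/N)\le1/8$.

(b) We count trees, in the manner of cluster expansions and of [12]. Consider finite trees rooted at 0, whose vertices are distinct sites $k$ carrying integer labels $j(k)\ge0$. We require each child $l$ of $k$ to lie in $k+L_{j(k)}$, apart from at most four exceptional children, which satisfy $k\in l+L_{j(l)}$. With $x=1/25$, give a tree with $m$ vertices the weight $N^{1-m}\prod_kx^{1+j(k)}$.

Every $V\in\mathscr V$ containing 0 is the vertex set of such a tree. To see this, fix a centre for each star of the family, join it to the other points of that star, and take a spanning tree. Let $j(k)$ be the largest value of $|e|-1$ over the stars $e$ with centre $k$, or 0 if there are none. Since $\sum_kj(k)\le4|V|$, the weight is at least $Nq^{|V|}$. It therefore suffices to show that the total weight of all trees is at most 1.

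For a given bound on the height, let $z_j$ be the total weight of the trees with root label $j$, and put $z=\sum_j(j+1)z_j$. One exceptional child contributes at most $\sum_jjN\cdot z_j/N\le z$. When the bound on the height is raised by one, $z_j$ is thus replaced by at most
$$x^{1+j}(1+z/N)^{jN}(1+z)^4.$$
If $z\le1$, the new value of $z$ is at most $16x/(1-ex)^2<1$. Induction, starting from $z=0$, completes the proof. ∎

Write $\mathcal G(m,\Sigma)$ for the Gaussian law with mean $m$ and covariance $\Sigma$. Let $\nu$ be the sum of five measures on $\mathbb R$: $\delta_0$, $\delta_1$, Lebesgue measure on $[0,1]$, $\mathcal G(0,1)$, and $P(\zeta>|s|)\,ds$, where $\zeta$ is standard normal.

**Lemma 4.4.** *If $\Sigma$ is positive definite and $b^{\mathsf T}\Sigma^{-1}b\le1$, then, as measures,*
$$\int\mathcal G(sb,\Sigma)\,\nu(ds)\le10\,\mathcal G(0,\Sigma+bb^{\mathsf T}).$$

*Proof.* A linear change of variables reduces the claim to dimension one, with $\Sigma=1$ and $|b|\le1$. Since $y^2\le(1+b^2)((y-sb)^2+s^2)$, we have $\mathcal G(sb,1)\le\sqrt2\,e^{s^2/2}\mathcal G(0,1+b^2)$. So each of the first three parts of $\nu$ contributes at most $\sqrt{2e}$. The fourth contributes exactly 1. The fifth contributes at most $\sqrt{\pi/2}$, because $P(\zeta>|s|)\le e^{-s^2/2}/2$. The sum is less than 10. ∎

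Two probability laws *overlap by $\delta$* if both dominate one measure of mass $\delta$. A vector-valued field is NA if the defining inequality holds for functions that increase in all coordinates at the sites concerned. As in [8], this property is preserved by joining independent fields, by sitewise increasing maps and by weak limits.

**Lemma 4.5.** *There is a strictly stationary field $(Y_i,W_i)$ with the following properties.*

(i) *$W_0\ge0$ and $EW_0\le an/(2N)$. Given $W_0$, the variable $Y_0$ is centered normal with variance $\gamma_0-aW_0\ge1/2$, where $\gamma_0\le1$ is nonrandom.*

(ii) *The field of pairs $(Y_i,Y_i+W_i)$ is NA.*

(iii) *Suppose that $1\le|K|\le N$ and $T\subset S+k$ for every $k\in K$. Then the laws of $(Y_i,W_i)_{i\in T}$ and $(Y_i,W_i+a)_{i\in T}$ overlap by $p|K|/4$.*

*Proof. Step 1: thinning.* Fix a translation invariant total order on the stars, for instance by comparing their sorted lists of points lexicographically. For a finite set $\omega$, scan the stars contained in $\omega$ in this order. Select each one that is disjoint from those already selected. Remove all selected stars and call the remaining set $\omega^\circ$. This set is sparse. Moreover,
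$$(\omega\setminus V)^\circ=\omega^\circ\setminus V\quad\text{if each selected star lies in }V\text{ or misses }V.\tag{4.4}$$
Indeed, a star that misses $V$ can be blocked only by a selected star that misses $V$. By induction along the order, it is selected in $\omega$ exactly when it is selected in $\omega\setminus V$.

Now let $\omega$ contain each site of $\mathbb Z^d$ independently with probability $p$. Almost surely, all connected components of the stars in $\omega$ are finite. Otherwise, since adjacency is locally finite, some star would start arbitrarily long shortest paths. In such a path only consecutive stars meet, so its union belongs to $\mathscr V$. But by Lemma 4.3(b), each site almost surely lies in only finitely many $V\in\mathscr V$ with $V\subset\omega$.

We can therefore define $\omega^\circ$ component by component. It is stationary. As finite sets $D$ increase to $\mathbb Z^d$, the set $(\omega\cap D)^\circ$ eventually agrees with $\omega^\circ$ on any given finite set.

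*Step 2: the field.* For sparse $\eta$, put
$$\Gamma=\sum_{V\in\mathscr V}(q/2)^{|V|}v_Vv_V^{\mathsf T},\qquad\Sigma_\eta=\mathrm{Id}-\Gamma-\sum_{k\in\eta}v_kv_k^{\mathsf T}.$$
The matrix $\Gamma$ is translation invariant and positive semidefinite, with nonnegative entries. Its $i$th row sum is
$$an\sum_kv_k(i)\sum_{V\ni k}|V|(q/2)^{|V|}\le(an)^2/N=1/16.$$
So $\Sigma_\eta$ has spectrum in $[13/16,1]$. Given $\omega$, let $W=v_{\omega^\circ}$, and let $Y$ be centered Gaussian with covariance $\Sigma_{\omega^\circ}$. Then (i) holds with $\gamma_0=1-\Gamma_{00}$, since $EW_0\le apn$.

*Step 3: a local estimate.* By approximation, it suffices to prove (ii) for smooth bounded increasing functions $\phi_1,\phi_2$ with bounded derivatives, depending on disjoint finite sets $A,B$. Put $F(y,w)=\phi_1(y,y+w)$ and $G(y,w)=\phi_2(y,y+w)$. Vectors are restricted to $A$ or $B$ as needed, and $\partial_i$ means $\partial/\partial y_i$. We have $\partial_iF\ge0$ and
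$$F(y,w)\le F(y,w+v)\le F(y+v,w)\qquad\text{for }v\ge0,\tag{4.5}$$
and the same holds for $G$.

Let $\eta,\eta'$ be sparse and $0\le u\le1$. Let $\widetilde Y$ be centered Gaussian on $A\cup B$, with covariance $\Sigma_\eta$ on $A\times A$, $\Sigma_{\eta'}$ on $B\times B$, and $-u\Gamma$ on $A\times B$. This covariance matrix is at least $\frac34\mathrm{Id}$. Define
$$\Psi_u(\eta,\eta')=E[F(\widetilde Y,v_\eta)G(\widetilde Y,v_{\eta'})],$$
$$H_{ij}(\eta,\eta')=E[\partial_iF(\widetilde Y,v_\eta)\,\partial_jG(\widetilde Y,v_{\eta'})]\ge0,\qquad i\in A,\ j\in B.$$
By the Gaussian differentiation formula (see [7]), $H_{ij}$ is the derivative of the first expectation with respect to the covariance of $\widetilde Y_i$ and $\widetilde Y_j$. In particular, $\partial_u\Psi_u=-\sum_{i,j}\Gamma_{ij}H_{ij}$.

Suppose that $\eta\cup J$ and $\eta'\cup J'$ are disjoint unions, both finite and sparse. We claim that
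$$\begin{aligned}&|\Psi_u(\eta\cup J,\eta'\cup J')-\Psi_u(\eta\cup J,\eta')-\Psi_u(\eta,\eta'\cup J')+\Psi_u(\eta,\eta')|\\&\qquad\le10^{|J|+|J'|}\sum_{i,j}v_J(i)v_{J'}(j)H_{ij}(\eta,\eta').\end{aligned}\tag{4.6}$$

Let $Y^0$ be the Gaussian vector attached to $(u,\eta\cup J,\eta'\cup J')$. Take standard normal vectors $\zeta\in\mathbb R^J$ and $\zeta'\in\mathbb R^{J'}$, independent of each other and of $Y^0$. Put
$$\bar F(s)=F\Big(Y^0+\sum_{l\in J}s_lv_l,\ v_\eta\Big),\qquad\Delta F=F(Y^0,v_{\eta\cup J})-\bar F(\zeta),$$
and define $\Delta G$ in the same way from $\eta',J',\zeta'$. Adding $\sum_l\zeta_lv_l$ on $A$ turns the first diagonal block into $\Sigma_\eta$ and leaves the other blocks unchanged. Hence the left side of (4.6) is $|E[\Delta F\,\Delta G]|$.

By (4.5),
$$|\Delta F|\le\bar F(1,\dots,1)-\bar F(0)+|\bar F(\zeta)-\bar F(0)|.$$
Expand both differences by changing one coordinate at a time. In the first, $\partial\bar F/\partial s_l$ is integrated against Lebesgue measure on $[0,1]$ in $s_l$, and against $\delta_1$ or $\delta_0$ in the other coordinates. In the second, after averaging over $\zeta$, it is integrated against the fifth part of $\nu$ in $s_l$, and against $\mathcal G(0,1)$ or $\delta_0$ in the others. Therefore
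$$E(|\Delta F|\mid Y^0)\le\sum_iv_J(i)\int\partial_iF\Big(Y^0+\sum_{l\in J}s_lv_l,\ v_\eta\Big)\,\nu^{\otimes J}(ds).$$
Given $Y^0$, the variables $\Delta F$ and $\Delta G$ are independent. Multiply their bounds, take expectations, and apply Lemma 4.4 once for each element of $J$ and of $J'$. The lemma applies because $\|v_l\|^2=a^2n\le1/16$. This proves (4.6).

*Step 4: proof of* (ii). By Step 1, we may replace $\omega$ by its intersection with a finite set $D$. Define a pair $(\omega,\omega')$ of subsets of $D$ independently from site to site, as follows. The two indicators at a site are Bernoulli$(p)$. With probability $u$ they are taken equal, and otherwise they are drawn independently. Put
$$\Theta(u)=E_u\Psi_u(\omega^\circ,\omega'^\circ),\qquad\bar H_{ij}=E_uH_{ij}(\omega^\circ,\omega'^\circ).$$
Then $\Theta(0)=EF(Y,W)\,EG(Y,W)$. The entries of $\Sigma_\eta$ on $A\times B$ are at most those of $-\Gamma$, so the differentiation formula gives $E[F(Y,W)G(Y,W)]\le\Theta(1)$. It remains to show that $\Theta'\le0$. We have
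$$\Theta'(u)=p(1-p)\sum_{k\in D}E_u\Delta_k-\sum_{i,j}\Gamma_{ij}\bar H_{ij},\tag{4.7}$$
where $\Delta_k$ is the mixed second difference of $\Psi_u(\omega^\circ,\omega'^\circ)$ in the two indicators at $k$.

Consider all the stars selected in any of the four sets $\omega\cup\{k\}$, $\omega\setminus\{k\}$, $\omega'\cup\{k\}$, $\omega'\setminus\{k\}$. Let $V_k$ be the union of the connected component of this family that covers $k$. If no such star covers $k$, let $V_k=\{k\}$. Each of the four selections consists of disjoint stars, so $V_k\in\mathscr V$.

Fix $V\ni k$, and put $\eta=(\omega\setminus V)^\circ$ and $\eta'=(\omega'\setminus V)^\circ$. On the event $\{V_k=V\}$, formula (4.4) shows that the four thinned sets have the form $\eta\cup J$ or $\eta'\cup J'$ with $J,J'\subset V$. Thus $\Delta_k$ is a signed sum of four mixed differences of the type (4.6), and
$$|\Delta_k|\le4\cdot100^{|V|}\sum_{i,j}v_V(i)v_V(j)H_{ij}(\eta,\eta').$$
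The event $\{V_k=V\}$ implies $V\setminus\{k\}\subset\omega\cup\omega'$. The latter event has probability at most $(2p)^{|V|-1}$ and is independent of $(\eta,\eta')$. Restricting the expectation that defines $\bar H_{ij}$ to the event that $\omega\cup\omega'$ misses $V$ gives
$$\bar H_{ij}\ge(1-2p)^{|V|}E_uH_{ij}(\eta,\eta').$$
Summing over $V$ and over $k\in V$, we bound the first term of (4.7) by
$$\sum_{V\in\mathscr V}2|V|\Big(\frac{200p}{1-2p}\Big)^{|V|}\sum_{i,j}v_V(i)v_V(j)\bar H_{ij}.$$
Each coefficient is at most $(500p)^{|V|}\le(q/2)^{|V|}$. By the definition of $\Gamma$, it follows that $\Theta'\le0$.

*Step 5: proof of* (iii). Return to the infinite set $\omega$, and put $\eta=(\omega\setminus K)^\circ$. For $k\in K$, let $\mathcal E_k$ be the event that no star in $(\omega\setminus K)\cup\{k\}$ contains $k$. Summing over stars $e$ and using Lemma 4.3(b),
$$P(\mathcal E_k^c)\le\sum_{e\ni k}p^{|e|-1}\le\frac p{q^2N}=\frac1{25}.$$
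On $\mathcal E_k$, the thinning of $(\omega\setminus K)\cup\{k\}$ is $\eta\cup\{k\}$. Also $v_k=a$ on $T$. On the coordinates in $T$, define the measure
$$\lambda_k=E\big[\mathbf 1_{\mathcal E_k}\,\mathcal G(0,\Sigma_{\eta\cup\{k\}})\otimes\delta_{v_\eta+a}\big].$$
The events $\{\omega\cap K=\{k\}\}$ are disjoint, are independent of $\omega\setminus K$, and have probability at least $p/2$. So the first law in (iii) dominates $(p/2)\sum_k\lambda_k$.

The event $\{\omega\cap K=\emptyset\}$ has probability at least $1/2$. Lemma 4.4 gives $\mathcal G(0,\Sigma_{\eta\cup\{k\}})\le10\,\mathcal G(0,\Sigma_\eta)$ on $T$. So the second law dominates each $\lambda_k/20$, and hence their average. This average dominates $(p/2)\sum_k\lambda_k$, whose mass is at least $p|K|/4$. ∎

We now convert such fields into real observations, allowing several designs at once.

**Lemma 4.6.** *There is a constant $\kappa\in(0,1/20]$ with the following property. Let $(S^m,N_m,a_m)$ be a finite or countable family of parameters as above, and put $M_m=1/(2\sqrt{N_m})$. Let $b_m,\tau_m>0$ satisfy $\sum b_m^2=1$, $\sum b_m<\infty$ and*
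$$\sum_m\Big(\tau_m+\frac{b_mM_m}{\tau_m}+\frac{b_ma_m}{\tau_m^2}\Big)\le\kappa.\tag{4.8}$$
*Then there are fields $X^\theta\in\mathscr N$, indexed by the 0–1 sequences $\theta=(\theta_m)$, with the following properties. If $\theta,\theta'$ differ only at $m$, then*
$$|f_\theta(0)-f_{\theta'}(0)|\ge\frac{b_ma_m}{40\tau_m}.\tag{4.9}$$
*Moreover, if $T,K$ are as in Lemma* 4.5(iii) *for $(S^m,N_m)$, then the laws of these two fields on $T$ overlap by $c|K|/N_m$.*

*Proof.* Take independent fields $(Y^m,W^m)$ from Lemma 4.5. Put $\psi(x)=(1-\sin x)/2$ and
$$w_i^m=b_m\big\{\min(W_i^m+\theta_ma_m,M_m)-E\min(W_0^m,M_m)\big\},$$
$$Q_i(x)=x-\sum_m\psi(x/\tau_m)w_i^m,\qquad X_i^\theta=Q_i^{-1}\Big(\sum_mb_mY_i^m\Big).$$
We have $|w_i^m|\le b_mM_m$ and $0\le Ew_i^m\le b_ma_m$. By (4.8), $|Q_i(x)-x|\le\kappa$ and $|Q_i'-1|\le\kappa/2$. Thus $X^\theta$ is well defined and stationary, and has all moments finite.

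The inequality $X_i^\theta>x$ is equivalent to
$$\sum_m\big\{(1-\psi(x/\tau_m))\,b_mY_i^m+\psi(x/\tau_m)\,(b_mY_i^m+w_i^m)\big\}>x.$$
Up to an additive constant, $b_mY_i^m+w_i^m$ equals $b_m\min(Y_i^m+W_i^m+\theta_ma_m,\ Y_i^m+M_m)$. Hence $X_i^\theta$, the supremum of such $x$, is an increasing function of the pairs $(Y_i^m,Y_i^m+W_i^m)$. The field is therefore NA for a finite family. The countable case follows by truncating the sums and passing to the limit.

Drop the site index. Given all the $W^m$, the sum $\sum b_mY^m$ is centered normal with variance $\sigma^2=\sum b_m^2(\gamma_{0,m}-a_mW^m)\in[1/2,1]$. Let $\varphi_\sigma$ be its density. Then
$$f_\theta(x)=E[\varphi_\sigma(Q(x))Q'(x)]=E\varphi_\sigma(Q(x))+\sum_m\frac{\cos(x/\tau_m)}{2\tau_m}u_m(x),$$
where $u_m(x)=E[w^m\varphi_\sigma(Q(x))]$. Since $|\varphi_\sigma'|\le1/2$, the first term has Lipschitz constant at most $3/4$, and $|u_m'|\le b_mM_m$.

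Deleting the terms containing $W^m$ or $w^m$ from $\sigma^2$ and $Q$ makes $\varphi_\sigma(Q(x))$ independent of $w^m$. It changes this quantity by at most $C(b_mM_m+b_m^2a_mW^m)$. Since $EW^m\le M_m$, we obtain
$$|u_m|\le C(b_ma_m+b_m^2M_m^2).$$
By (4.8), the Lipschitz constant of $f_\theta$ is at most $3/4+C\kappa$. This is at most 1 for small $\kappa$.

At $x=0$, the derivative of $\varphi_\sigma(Q(0))Q'(0)$ with respect to $w^m$ is
$$\frac{\varphi_\sigma(Q(0))}{2\tau_m}-\frac12\varphi_\sigma'(Q(0))Q'(0)\ge\frac1{10\tau_m}-1\ge\frac1{20\tau_m}.$$
Changing $\theta_m$ from 0 to 1 leaves $\sigma$ unchanged and never lowers $w^m$. It raises $w^m$ by $b_ma_m$ when $W^m\le M_m-a_m$. Since $M_m=2a_m|S^m|/N_m$, Markov's inequality and Lemma 4.5(i) show that this event has probability at least $1/2$. This proves (4.9).

Finally, $X^\theta$ and $X^{\theta'}$ arise by applying the same sitewise map to $(Y^m,W^m)$ and to $(Y^m,W^m+a_m)$, together with the other independent fields. The overlap follows from Lemma 4.5(iii). ∎

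### 4.2. The proof of Theorem 2.1

(a) Apply Lemma 4.6 to the single design $S$, with
$$b=1,\qquad N=\lceil\Lambda n^2\varepsilon^4\rceil,\qquad\tau=\sqrt{3a/\kappa}.$$
Since $a\ge\sqrt\Lambda\,\varepsilon^2/4$, we can fix the absolute constant $\Lambda\ge1$ so that $a/(40\tau)>2\varepsilon$. In the stated range of $\varepsilon$,
$$N\le2\Lambda n^2\varepsilon^4,\qquad\tau\le C\varepsilon,\qquad M/\tau\le C/(n\varepsilon^3).$$
Suitable constants in that range therefore ensure $N\le n$ and (4.8).

Taking $T=S$ and $K=\{0\}$, we obtain two fields in $\mathscr N$ whose densities at 0 differ by more than $2\varepsilon$ and whose laws on $S$ overlap by $c/N$. We conclude by Le Cam's two-point argument. At every sample point, any estimate is more than $\varepsilon$ away from one of the two values. So the two error probabilities sum to at least $c/N$.

(b) Use (4.1) with $h=\varepsilon/3$. Apply (4.2) to the two bins, with $\mu\le h$ and $t=n\varepsilon^2/6$. The error probability is at most
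$$4e^{-cn\varepsilon^3}+Cg(S)/(n^2\varepsilon^4).$$
The first term is at most $4n^{-2}$ when $\varepsilon\ge Ch_n$. ∎

### 4.3. The proof of Theorem 2.2

Choose even integers $n_m$, $m\ge1$, with $n_{m+1}\ge2n_m$. In Lemma 4.6, take
$$S^m=S_{n_m},\qquad N_m=n_m,\qquad b_m=\sqrt3\,2^{-m},\qquad\tau_m=\kappa^{-1/2}n_m^{-1/4}.$$
Then $a_m=1/(4\sqrt{n_m})$, $M_m=2a_m$ and $\sum b_ma_m/\tau_m^2\le\kappa/2$. So (4.8) holds if $n_m$ grows fast enough. The separation in (4.9) is $cb_mn_m^{-1/4}$. Since $\varepsilon_n=o(n^{-1/4})$, we may also arrange that it exceeds $2\varepsilon_n$ whenever $n_m/2<n\le n_m$. Put
$$e_m(\theta)=\sum_{n_m/2<n\le n_m}P_\theta\big(|\hat f_n(0)-f_\theta(0)|>\varepsilon_n\big).$$
Each estimator in this sum is a function of the sample on $S_{n_m}$. If $\theta,\theta'$ differ only at $m$, the two-point argument applies to each of the $n_m/2$ terms. It gives $e_m(\theta)+e_m(\theta')\ge c$.

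To obtain one field, we randomize the bits, as is usual for individual lower bounds (cf. Birgé [2]). Let the $\theta_m$ be independent and uniform on $\{0,1\}$. Each event $\{e_m(\theta)\ge c/2\}$ has probability at least $1/2$. Hence, with probability at least $1/2$, infinitely many of them occur. Any such $\theta$ satisfies (2.1). ∎

For Example 3.3, choose the $n_m$, not necessarily even, so that $T=S_{n_m}$ is a cube. Let $S^m$ be a cube with twice the side, and put $N_m=|S^m|=2^dn_m$. At least $n_m$ translates of $S^m$ contain $T$, so the overlap is at least $c2^{-d}$. The separation changes only by the factor $2^{-d/2}$. The same argument now applies with $e_m$ replaced by its single term $n=n_m$.

### 4.4. The proof of Theorem 2.3

Apply the marginal distribution function to each $X_i$. This preserves (A2) and makes the marginals uniform on $[0,1]$. Since $f\le1$, a bin of width $h$ becomes an interval of length at most $h$, up to null events.

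Let $n$ be a large power of 2, and put $h=h_n$ and $g=\sup_mg(S_m)$. Let $\delta$ be the power of 2 in $[h^2,2h^2)$. Call a dyadic subinterval of $[0,1)$ of length $2^r\delta\le2h$, $r\ge0$, an interval of level $r$. There are at most $2^{-r}h^{-2}$ of them. For a large constant $\Lambda$, put
$$t_r=\Lambda\big(\sqrt{n2^r\delta\log n}+2^{-r/4}nh^2\big).$$
Since $n\delta\ge\log n$, the exponential term in (4.3) is at most $n^{-2}$. The probability that $\max_{m\le n}|Z_{S_m}(I)|\ge t_r$ for some $r$ and some $I$ of level $r$ is therefore at most
$$\sum_{r\ge0}2^{-r}h^{-2}\Big(n^{-2}+\frac{Cg(1+r)2^{r/2}}{n^2h^4}\Big)\le\frac Cn+\frac{Cg}{(\log n)^2}.$$
This is summable over the powers of 2. By the Borel–Cantelli lemma, almost surely none of these deviations occurs for all large such $n$.

Any interval of length at most $2h$ splits into at most two intervals of each level and two end pieces. Each end piece lies in an interval of level 0, so it contributes at most $t_0+n\delta$ to $|Z_{S_m}|$. Since $\sqrt{nh\log n}=nh^2$, we have $\sum_rt_r\le Cnh^2$. Thus $|Z_{S_m}(I)|\le Cnh^2$ for all $m\le n$ and all $I$ of length at most $2h$.

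For $n/2<m\le n$ we have $h\le h_m\le2h$, so (4.1) completes the proof. ∎

### 4.5. The proof of Theorem 2.4

Here the constants may depend on $d$, on $\rho^-(\cdot)$ and on the exponents chosen. Apply Lemma 4.1 to the half-lines at the quantiles of orders $j/|S|$. The supremum of $|Z_S(I)|$ over all intervals is at most 2 plus twice the maximum over these half-lines. Markov's inequality with a high moment gives, for all $\delta,\ell>0$,
$$P\Big(\sup_I|Z_S(I)|>|S|^{1/2+\delta}\Big)\le C|S|^{-\ell}.\tag{4.10}$$
Part (a) follows from (4.1) on taking $\delta=1/2-2\gamma$ and $\ell=2$.

For (b), put $d_m=\sup_I|Z_{B_m}(I)|/|B_m|\le1$. By (4.10) with $\delta=1/8$ and $\ell=5$, we have $P(d_m>m^{-3/4})\le Cm^{-10}$. Use this bound for $m>n^{1/4}$. For large $n$, outside an event of probability at most $Cn^{-2}$,
$$\sum_{m\le n}d_m\le5n^{1/4}\le nh_n^2.$$

Condition on a realization of the field with this property. The variables $X_{s_m}$ are then independent. For an interval of probability $\mu\le2h_n$, the number of the first $n$ observations in it has conditional mean within $nh_n^2$ of $n\mu$. Its conditional variance is at most $3nh_n$. For a large constant $\Lambda$, Bernstein's inequality bounds the conditional probability of $|Z_{S_n}(I)|>\Lambda nh_n^2$ by $n^{-4}$.

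Apply this to all such intervals with endpoints at the quantiles of orders $j/n$. There are at most $(n+1)^2$ of them. Each bin lies between two of them whose probabilities differ by at most $2/n$. By (4.1), under the joint law of the field and the sites,
$$P\Big(\sup_x|f_{S_n,h_n}(x)-f(x)|>Ch_n\Big)\le Cn^{-2}.$$
Summing over $n$ and applying Fubini's theorem proves (b). ∎

## REFERENCES

[1] K. Alishahi, M. Barzegar and M. Zamani, *On tail triviality of negatively dependent stochastic processes*, arXiv:2203.03935.

[2] L. Birgé, *On estimating a density using Hellinger distance and some other strange facts*, Probab. Theory Related Fields 71 (1986), 271–291.

[3] D. Blanke and B. Pumo, *Optimal sampling for density estimation in continuous time*, J. Time Ser. Anal. 24 (2003), 1–23.

[4] M. Carbon, *Frequency polygons for random fields (density estimation for random fields)*, Rev. Mat. Teor. Apl. 14 (2007), 105–122.

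[5] X. Deng, Y. Ding, Y. Wang and M. Ge, *On the uniformly complete consistency of density estimation via frequency polygons under ρ⁻-mixing random fields*, Probab. Math. Statist. (2026), doi:10.37190/0208-4147.00305.

[6] P. Erdős and P. Turán, *On a problem of Sidon in additive number theory, and on some related problems*, J. London Math. Soc. 16 (1941), 212–215.

[7] K. Joag-Dev, M. D. Perlman and L. D. Pitt, *Association of normal random variables and Slepian's inequality*, Ann. Probab. 11 (1983), 451–455.

[8] K. Joag-Dev and F. Proschan, *Negative association of random variables with applications*, Ann. Statist. 11 (1983), 286–295.

[9] R. Z. Khas'minskii, *A lower bound on the risks of non-parametric estimates of densities in the uniform metric*, Theory Probab. Appl. 23 (1979), 794–798.

[10] T. Ma, K. A. Verchand and R. J. Samworth, *High-probability minimax lower bounds*, arXiv:2406.13447.

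[11] E. Masry, *Probability density estimation from sampled data*, IEEE Trans. Inform. Theory 29 (1983), 696–709.

[12] R. A. Moser and G. Tardos, *A constructive proof of the general Lovász local lemma*, J. ACM 57 (2010), art. 11.

[13] C. M. Newman, *Asymptotic independence and limit theorems for positively and negatively dependent random variables*, in: Inequalities in Statistics and Probability, IMS Lecture Notes Monogr. Ser. 5, 1984, 127–140.

[14] D. W. Scott, *Frequency polygons: theory and application*, J. Amer. Statist. Assoc. 80 (1985), 348–354.

[15] W. Wang, H. W. Huang, Y. Wu and K. Chen, *On the uniform consistency of frequency polygons for ρ⁻-mixing samples*, J. Math. Inequal. 15 (2021), 1287–1298.

[16] Y. Wu and X. J. Wang, *Uniformly complete consistency of frequency polygon estimation for dependent samples and an application*, Statistics 56 (2022), 1270–1289.

[17] G. D. Xing and S. C. Yang, *Uniformly strong consistency of frequency polygons for negatively associated samples*, Comm. Statist. Simul. Comput. 46 (2015), 2168–2175.

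[18] L. X. Zhang and X. Y. Wang, *Convergence rates in the strong laws of asymptotically negatively associated random fields*, Appl. Math. J. Chin. Univ. Ser. B 14 (1999), 406–416.
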